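\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\AT{\mathsf{AboveThreshold}}
\newcommand\comp{\mathsf{Comp}}
\newcommand\lap{\mathrm{Lap}}
\newcommand\cost{\mathrm{cost}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}

\title{Optimal Small-Loss Regret for\\ Private Online Prediction from Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the optimal regret of online prediction from $N$ experts under pure differential privacy against an oblivious adversary. Over $T$ rounds, our $\eps$-differentially private algorithm has expected regret $O(\sqrt{L^\star\log N}+\log N\log(N+\eps T)/\eps)$, where $L^\star$ is the unknown loss of the best expert. Privacy therefore costs only an additive term that does not depend on $L^\star$. The previous small-loss bound scaled with $\sqrt{L^\star/\eps}$, and the best worst-case bound, $\tilde O(\sqrt T+1/\eps)$, was tight only up to poly-logarithmic factors. We prove a matching lower bound for all values of the parameters. In particular, regret $\Omega(\min(T,\log^2N/\eps))$ is unavoidable even when $L^\star=0$. We also obtain a purely additive cost of privacy, with a better dependence on $N$, under approximate differential privacy.
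\end{abstract}

\section{Introduction}

In online prediction from experts (OPE), a learner follows one of $N$ experts in each of $T$ rounds and then sees the losses of all of them. Its regret is the amount by which its total loss exceeds $L^\star$, the total loss of the best expert. The optimal regret is $\Theta(\sqrt{L^\star\log N}+\log N)$, so the problem becomes easier when some expert is accurate~\cite{LW94,FS97,CB97}.

When each loss function comes from an individual, the learner's choices may disclose personal information. Differential privacy (DP)~\cite{DMNS06} prevents this by requiring that the distribution of the whole sequence of choices be insensitive to any one loss function. The basic question is how much regret this requirement adds when the losses are fixed in advance.

Two recent papers give the best known answers. Li and Ye~\cite{LY26} obtained regret $\tilde O(\sqrt{L^\star/\eps}+1/\eps)$. This bound adapts to small losses, but the privacy parameter multiplies its leading term. Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFKKST26} then obtained regret $\tilde O(\sqrt T+1/\eps)$. Here the dependence on $\eps$ is additive, but the bound scales with $T$ in place of $L^\star$, and it hides poly-logarithmic factors in $N$ and $T$.

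This leaves two questions. Can a private learner keep the non-private term $\sqrt{L^\star\log N}$ and pay only an additive price? If so, what is that price? We answer both for pure DP.

\subsection{Our contribution}

Throughout, $N,T\ge2$ and $0<\eps\le1$, the adversary is oblivious, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. Our algorithms do not need to know $L^\star$.

\begin{theorem}\label{thm:pure}
There is an $\eps$-differentially private OPE algorithm whose expected regret on every loss sequence is
\[
O\left(\sqrt{L^\star\log N}+\frac{\log N\,\log(N+\eps T)}{\eps}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:approx}
For $0<\delta\le1/2$, there is an $(\eps,\delta)$-differentially private OPE algorithm whose expected regret on every loss sequence is
\[
O\left(\sqrt{L^\star\log N}+\frac{\log^{3/2}N\sqrt{\log\min(1/\delta,N)}+\log N\log T}{\eps}\right).
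\]
\end{theorem}

\paragraph{Comparison with previous results.}
Under pure DP, the bound of Li and Ye~\cite[Theorem 1.1]{LY26} is
\[
O\left(\sqrt{L^\star\log N}\cdot\sqrt{\frac{\log(NT)}{\eps}}+\log(2+L^\star)\cdot\frac{\log N\log(NT)}{\eps}\right).
\]
Theorem~\ref{thm:pure} removes the factor $\sqrt{\log(NT)/\eps}$ from the first term and the factor $\log(2+L^\star)$ from the second. Theorem~\ref{thm:approx} likewise improves their bound for approximate DP, and it has no counterpart of their $(L^\star)^{1/3}/\eps^{2/3}$ term. Relative to~\cite{AFKKST26}, we replace $T$ by $L^\star$ and remove every superfluous logarithm. For example, when $N=T$, $\eps=T^{-1/4}$ and $L^\star=T^{1/2}$, the bounds of~\cite{AFKKST26}, of~\cite{LY26} and of Theorem~\ref{thm:pure} are $\tilde O(T^{1/2})$, $\tilde O(T^{3/8})$ and $\tilde O(T^{1/4})$, respectively.

Our last result shows that Theorem~\ref{thm:pure}, together with the trivial bound $T$, is optimal.

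\begin{theorem}\label{thm:lower}
For every $L\in[0,T]$ and every $\eps$-differentially private OPE algorithm, there is a loss sequence with $L^\star\le L$ on which the expected regret is
\[
\Omega\left(\min\left\{T,\ \sqrt{L\log N}+\frac{\log N\,\log(N+\eps T)}{\eps}\right\}\right).
\]
\end{theorem}

Taking $L=T$ closes the poly-logarithmic gap left open in~\cite{AFKKST26} for pure DP. Taking $L=0$ shows that the term $\log^2N/\eps$ in the realizable bound of~\cite{AFKT23b} is necessary.

\subsection{Related work}

Private OPE goes back to Dwork et al.~\cite{DNPR10}. Agarwal and Singh~\cite{AS17} used the binary tree mechanism~\cite{DNPR10,CSS11} to make the cost of privacy additive, though polynomial in $N$. For large $N$, Asi et al.~\cite{AFKT23a,AKLT24} privatized algorithms that rarely switch experts, reaching $\tilde O(\sqrt T+T^{1/3}/\eps^{2/3})$ under approximate DP. The algorithm of Li and Ye is also of this type. For $L^\star=0$, Asi et al.~\cite{AFKT23b} proved an upper bound of $O(\log N\log(NT)/\eps)$ under pure DP and a lower bound of $\Omega(\log N/\eps)$. No such upper bounds hold against adaptive adversaries~\cite{AFKT23a,LY26}.

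The work closest to ours in technique is~\cite{AFKKST26}, which limits the number of distinct experts in use instead of the number of switches. Its algorithm works in epochs and takes a sample from the multiplicative weights distribution as a baseline. It adds an expert when that expert's lead over the baseline crosses a random threshold, and profits if the lead keeps growing. Our epochs have this same design. Section~\ref{sec:alg} describes what we do differently.

Lower bounds that grow with $T$ were proved for private online learning in~\cite{CLNSS24,LWY24,San26}. The $\log N\log T$ dependence in Theorem~\ref{thm:lower} is essentially due to Li, Wang and Ye~\cite{LWY24}. The new part of that theorem is the term $\log^2N/\eps$.

\section{Preliminaries}\label{sec:prelim}

The adversary fixes $\ell_1,\dots,\ell_T:[N]\to[0,1]$. In round $t$ the learner picks $i_t\in[N]$ and then observes $\ell_t$. By \emph{time $t$} we mean the moment just after round $t$. We write
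\[
L_{s,t}(j)=\sum_{u=s+1}^t\ell_u(j),\qquad L^\star=\min_jL_{0,T}(j),\qquad \kappa=\ln(2T).
\]
The expected regret is $\E\sum_t\ell_t(i_t)-L^\star$. Two loss sequences are \emph{neighbors} if they differ in one round.

\begin{definition}[Differential privacy~\cite{DMNS06,DR14}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all sets $O$ of outputs. It is $\eps$-DP, or purely private, if this holds with $\delta=0$.
\end{definition}

We use three standard facts~\cite{DR14}. By \emph{group privacy}, changing $r$ rounds of the input to an $\eps$-DP algorithm changes probabilities by a factor of at most $e^{r\eps}$. By \emph{basic composition}, privacy parameters add up when mechanisms are run in sequence, each seeing the earlier outputs. By \emph{advanced composition}, $K$ such $\gamma$-DP mechanisms are together $(\comp_\delta(K,\gamma),\delta)$-DP, where
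\[
\comp_\delta(K,\gamma)=\min\left\{K\gamma,\ \gamma\sqrt{2K\ln(1/\delta)}+K\gamma(e^\gamma-1)\right\},\qquad \comp_0(K,\gamma)=K\gamma .
\]
Both composition statements also hold for one fixed pair of neighbors.

Restarting costs no privacy. Suppose that $\eps$-DP mechanisms run one after another with fresh randomness, and that each reads only its own rounds and outputs its stopping time. The probability of a transcript is then a product in which only one factor involves a given round. Hence the whole sequence is $\eps$-DP.

The mechanism $\AT(\tau,\alpha)$ draws $\zeta\sim\lap(\alpha/(8\kappa))$. On query $q_t$ it draws $\zeta_t\sim\lap(\alpha/(4\kappa))$, and it \emph{fires} and halts if $q_t+\zeta_t\ge\tau+\zeta$.

\begin{lemma}[{\cite[Theorem 3.23]{DR14}}]\label{lem:at}
If every query changes by at most $\Delta$ between neighbors, then $\AT(\tau,\alpha)$ is $(16\Delta\kappa/\alpha)$-DP.
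\end{lemma}

We will run successive instances with a common $\alpha$ and at most one query per round. Their noise can be drawn in advance, one $\zeta$ for each starting time and one $\zeta_t$ for each round. Call the noise \emph{accurate} if these $2T$ variables all lie in $[-\alpha/2,\alpha/2]$. This fails with probability at most $2Te^{-2\kappa}=1/(2T)$. With accurate noise, $q_t\ge\tau-\alpha$ when an instance fires, and $q_t\le\tau+\alpha$ when it does not.

\section{Algorithm and analysis}\label{sec:alg}

In this section we fix a learning rate $\eta$. We build a learner with regret $O(\eta L^\star+\log N/\eta)$, the same as multiplicative weights, whose privacy parameter is $O(\eta\log(NT))$.

One sample from the multiplicative weights distribution costs $O(\eta)$ in privacy. We can therefore afford $O(\log N)$ samples, after which we must reset the weights. Each reset adds $\ln N/\eta$ to the regret. To cancel this, we arrange that every epoch uses $O(1)$ experts and outperforms multiplicative weights by $\Omega(1/\eta)$ in expectation.

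This plan departs from~\cite{AFKKST26} in three ways. First, we spend the surplus on resets at a single learning rate, whereas they use it to advance through $O(\log T)$ scales. Second, our epochs use a constant number of experts, not a poly-logarithmic number. This needs thresholds that depend on the weights, and an analysis of the sample with no union bound over time. Third, we choose among these experts without private counters. Under pure DP the binary tree mechanism has root mean squared error of order $\log^{3/2}T/\eps$, which is essentially optimal for counting~\cite{HL26} and too large for our purpose. We use the following lemma instead, and prove it in Appendix~\ref{sec:few}.

\begin{lemma}\label{lem:few}
Let $d\ge2$ and $0<\lambda\le1/(90d)$. There is an $O(d\lambda\kappa)$-DP algorithm for at most $d$ experts with the following property. On any fixed sequence of at most $T$ rounds in which the best expert has loss $L$, its expected loss is at most $(1+20d\lambda)(L+2d/\lambda)$.
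\end{lemma}

Let $\beta=e^{-43}$ and $n=\lceil e^{51}\rceil$, and fix an integer $k>40$ with $k^{40}e^{-\beta(k-40)}\le0.1$. Put $d=k+n$ and $Q=648d$. All five are universal constants, which we have not tried to optimize. Let $K=\lceil\ln N\rceil$ and $\lambda=2dn(Q+1)\eta$. We assume that $\eta$ is below a universal constant, so that $\lambda\le1/(90d)$ and in particular $n\eta\le1$. The learner has three layers.

\paragraph{Layer 1: pools.}
Algorithm~\ref{alg:pool} divides time into \emph{epochs}, and resets its weights after each \emph{phase} of $K$ epochs. During an epoch it keeps a pool of at most $d$ \emph{members}. A member $a$ is an expert together with an entry time $t_a$, and one expert may appear as several members. Every expert holds $n$ \emph{tickets}, each of which can admit it once. An epoch is \emph{complete} if it admits $n$ tickets. Only the last epoch can be incomplete.

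\begin{algorithm}[t]
\caption{Private construction of the pools}\label{alg:pool}
\DontPrintSemicolon
\KwInput{learning rate $\eta$}
$t\gets0$\;
\For{epoch $m=0,1,2,\dots$, as long as $t<T$}{
  $s\gets t$; if $K$ divides $m$, start a new phase by setting $s_0\gets s$\;
  Let $w$ be the distribution on $[N]$ with $w(j)\propto e^{-\eta L_{s_0,s}(j)}$\;
  Start a new pool with independent samples $a_1,\dots,a_k\sim w$, each with entry time $s$\;
  Draw $\xi$ and $(G_z)_{z\in[N]\times[n]}$, independent exponentials of rate $1$\;
  Give each ticket $z=(j,c)$ the threshold $\theta_z=5+\xi-G_z-\ln w(j)$\;
  \While{$t<T$ and this epoch has admitted fewer than $n$ tickets}{
    $t\gets t+1$; observe $\ell_t$; draw an exponential $\nu_t$ of rate $2\kappa$\;
    $R_t(j)\gets\eta\left(\min_{i\in[k]}L_{s,t}(a_i)-L_{s,t}(j)\right)$ for all $j\in[N]$\;
    Among tickets not yet admitted, let $z=(j,c)$ maximize the \emph{score} $R_t(j)-\theta_z$\;
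    \lIf{$R_t(j)-\theta_z+\nu_t\ge0$}{admit $z$ and add $j$ to the pool with entry time $t$}
  }
}
\end{algorithm}

\paragraph{Layer 2: cuts.}
Within an epoch, put $R_s\equiv0$. For a member $a$ and $t\ge t_a$, let $Y_t(a)$ be $R_t(a)-R_{t_a}(a)$ clipped to $[-1,40]$. The endpoints of the epoch and its admission times are \emph{cuts}. They divide the epoch into at most $n$ \emph{stretches}, on each of which the pool is constant.

Inside a stretch we make further cuts. Let $u$ be the latest cut. At the later times $t$ in the interior of the stretch, we feed $\AT(3/16,1/16)$ the query
\[
q_t=\max_{a\text{ in the pool}}|Y_t(a)-Y_u(a)|.
\]
If it fires, $t$ becomes a cut. We then start a new instance, unless $Q$ instances have already fired in this stretch. The rounds $(u,v]$ between consecutive cuts form a \emph{segment}. An epoch has at most $n(Q+1)$ segments.

\paragraph{Layer 3: predictions.}
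On each segment $(u,v]$ the learner follows a fresh copy of the algorithm of Lemma~\ref{lem:few}, run on the members with $t_a\le u$. Whether $u$ is a cut is known at time $u$, so the learner is online.

\subsection{Privacy analysis}

\begin{lemma}\label{lem:privacy}
For every $\delta\in[0,1)$, the learner is $(O(\eta\kappa)+\comp_\delta(K,4d\eta),\,\delta)$-DP.
\end{lemma}

\begin{proof}
No layer affects an earlier one. We may therefore analyze the layers as if they ran in sequence, and apply basic composition.

Fix neighbors $S,S'$ that differ in round $\tilde t$, and use primes for quantities computed on $S'$. The Layer 1 transcript of an epoch lists its samples, its admitted tickets $z_1,z_2,\dots$, and their admission times. Fix the earlier transcripts, and hence $s_0$ and $s$. Fix also a transcript of the present epoch, ending at time $\sigma$. If $\tilde t\le s_0$ or $\tilde t>\sigma$, it is equally likely under $S$ and $S'$.

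In the other two cases we give a translation of the noise, depending only on the transcript, that maps noise producing it under $S$ to noise producing it under $S'$. Raising an exponential variable of rate $\rho$ by $h\ge0$ lowers its density by the factor $e^{\rho h}$. Ties have probability zero, and the roles of $S$ and $S'$ are symmetric.

\emph{Case $s_0<\tilde t\le s$.} Here $|\ln w(j)-\ln w'(j)|\le2\eta$ for all $j$, so the samples contribute a factor of at most $e^{2k\eta}$. Given the samples, $R'_t=R_t$. Raise $\xi$ by $2\eta$. For each admitted $z=(j,c)$, raise $G_z$ by $2\eta+\ln w(j)-\ln w'(j)\in[0,4\eta]$. Admitted tickets keep their thresholds and no other threshold decreases, so the transcript is preserved. The total factor is at most $e^{(2k+2+4n)\eta}\le e^{4d\eta}$.

\emph{Case $s<\tilde t\le\sigma$.} Here $w'=w$ and $|R'_t(j)-R_t(j)|\le2\eta$. Raise $\xi$ by $4\eta(n+1)$, raise $G_{z_i}$ by $4\eta(n+1-i)$, and raise $\nu_t$ by $6n\eta$ at each admission time. At every time, the score of $z_i$ drops by an amount in $[4\eta i-2\eta,\,4\eta i+2\eta]$. The same holds with $i=n+1$ for tickets that are never admitted. All scores drop, so rounds without an admission stay that way. The score of $z_i$ drops by no more than that of any ticket competing with it, and by at most $6n\eta$. Hence $z_i$ is still admitted at the same time. The total factor is $e^{O(n^2\eta\kappa)}=e^{O(\eta\kappa)}$.

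It follows that the transcript up to the end of the epoch containing $\tilde t$ has likelihood ratio $e^{O(\eta\kappa)}$. Given this part, each of the next $K$ epochs has conditional likelihood ratio at most $e^{4d\eta}$. All later epochs belong to later phases and have identical conditional laws. By composition, Layer 1 satisfies the claimed bound.

Given Layer 1, only the at most $nQ$ instances of $\AT$ in one epoch can read $\ell_{\tilde t}$. Their queries have sensitivity at most $8\eta$, so Layer 2 is $O(\eta\kappa)$-DP by Lemma~\ref{lem:at}. Given both layers, $\ell_{\tilde t}$ lies in one segment, so Layer 3 is $O(\eta\kappa)$-DP by Lemma~\ref{lem:few}.
\end{proof}

\subsection{Regret analysis}

With probability at least $1-1/T$, the noise of Layer 2 is accurate and $\nu_t\le1$ for all $t$. Until the proof of Lemma~\ref{lem:regret}, we fix such values of these variables. We also fix the history before an epoch that starts at time $s$, and let $\sigma$ be the random time at which this epoch ends. The remaining randomness consists of the samples, $\xi$ and the $G_z$.

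The formula for $R_t$ makes sense for all $t\in[s,T]$, even after the epoch has ended. For these $t$ define
\[
U_t(j)=\max_{s\le u\le t}R_u(j),\qquad \mu_t=\sum_jw(j)e^{U_t(j)}.
\]
These quantities depend only on the samples. Since $R_t(j)$ moves by at most $\eta$ per round, we have $\mu_s=1$ and $\mu_{t-1}\le\mu_t\le e^\eta\mu_{t-1}$. At every time $t$, all samples have $R_t\le0$ and at least one has $R_t=0$.

We compare the loss of the best member on each segment with the usual potential of multiplicative weights. Let
\[
\cost=\sum_{(u,v]}\min_aL_{u,v}(a),\qquad
M=-\ln\sum_jw(j)e^{-\eta L_{s,\sigma}(j)},\qquad
\Gamma=\sum_{(u,v]}\max_a\bigl(R_v(a)-R_u(a)\bigr),
\]
where $(u,v]$ ranges over the segments of the epoch and $a$ over the members with $t_a\le u$. Put $B=\min_iL_{s,\sigma}(a_i)$. Then $\Gamma=\eta B-\eta\,\cost$ and $\eta B-M=\ln\sum_jw(j)e^{R_\sigma(j)}$. Therefore
\begin{equation}\label{eq:epoch}
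\eta\,\cost-M\le\ln\mu_\sigma-\Gamma.
\end{equation}
We will show that $\ln\mu_\sigma$ is at most $10$ on average, while a complete epoch usually has $\Gamma\ge20$. We begin with the tickets. Given the samples and $\xi$, their thresholds are independent, and
\begin{equation}\label{eq:ticket}
\Pr[\theta_z<x]=\min\{1,\,w(j)e^{x-5-\xi}\}\qquad\text{for }z=(j,c).
\end{equation}

\begin{lemma}\label{lem:ticket}
Let $z=(j,c)$ be a ticket.
\begin{enumerate}
\item[(a)] If $z$ is admitted at or before time $t$, then $\theta_z\le U_t(j)+1$.
\item[(b)] If $t\le\sigma$ and $z$ is not admitted strictly before time $t$, then $R_t(j)\le\max(\theta_z,0)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the admission rule, because every $\nu_u$ is at most $1$. Part (b) is trivial for $t=s$. For $t>s$, let $u$ be the last time in $[s,t)$ at which this epoch admits no ticket. Fewer than $n$ admissions precede $t$, so $t-u\le n$. Either $u=s$ and $R_u(j)=0$, or the test failed at time $u$ and $R_u(j)<\theta_z$. Finally, $R_t(j)\le R_u(j)+n\eta\le R_u(j)+1$.
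\end{proof}

\begin{lemma}\label{lem:mass}
$\E[\ln\mu_\sigma]\le10$.
\end{lemma}
\begin{proof}
Fix the samples, $\xi$, and $y\ge0$. It suffices to prove $\Pr[\ln\mu_\sigma>8+\xi+y]\le e^{-y}$, since then $\E[\ln\mu_\sigma]\le8+\E\xi+1$. Let $t$ be the first time with $\ln\mu_t>8+\xi+y$. If there is none, the probability is zero.

Let $Z$ count the tickets $z=(j,c)$ with $U_t(j)>\max(\theta_z,0)+1$. If $\sigma\ge t$, Lemma~\ref{lem:ticket}(b) shows that all of them are admitted strictly before $t$, so $Z<n$. It remains to bound $\Pr[Z<n]$.

If some $j$ with $U_t(j)>1$ has $w(j)e^{U_t(j)-6-\xi}\ge1$, then by~\eqref{eq:ticket} all its $n$ tickets are counted almost surely, and $\Pr[Z<n]=0$. Otherwise,
\[
\E Z=ne^{-6-\xi}\sum_{j:\,U_t(j)>1}w(j)e^{U_t(j)}\ge ne^{-6-\xi}(\mu_t-e)\ge n(e^{2+y}-1)\ge4ne^y.
\]
As $Z$ is a sum of independent indicators, Chebyshev's inequality gives $\Pr[Z<n]\le4/\E Z\le e^{-y}$.
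\end{proof}

We turn to $\Gamma$. A \emph{rise} consists of a member $a$ and times $t_a\le u<v\le\sigma$ such that the \emph{height} $Y_v(a)-Y_u(a)$ is at least $1$. The epoch is \emph{profitable} if it has rises with disjoint intervals $(u,v]$ and total height at least $40$. Rises are defined in hindsight, but the cuts capture them.

\begin{lemma}\label{lem:cuts}
We always have $\Gamma\ge0$. If the epoch is profitable, then $\Gamma\ge20$.
\end{lemma}
\begin{proof}
The term of $\Gamma$ for a segment $(u,v]$ is nonnegative, because some sample has $R_v=0\ge R_u$. Clipping is monotone and $1$-Lipschitz, so the term is also at least $Y_v(a)-Y_u(a)$ for every member $a$ with $t_a\le u$.

Suppose first that some stretch has $Q$ firings. Consider the increments $Y_v(a)-Y_u(a)$ over its first $Q$ segments and its at most $d$ members. Their absolute values sum to at least $Q/8=81d$. The increments themselves telescope to at least $-41d$. Their positive parts therefore sum to at least $20d$, which gives $\Gamma\ge20$.

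Otherwise, every time that is not a cut was queried without a firing. Let $\bar t$ denote the last cut at or before $t$. For every member with $t_a\le t$, we have $t_a\le\bar t$ and $|Y_t(a)-Y_{\bar t}(a)|\le1/4$. For a rise of height $h$ on $(u,v]$, the segments in $(\bar u,\bar v]$ thus contribute at least $h-1/2\ge h/2$ to $\Gamma$. Disjoint rises give disjoint sets of segments.
\end{proof}

The next lemma says that if many experts have overtaken the sample, then the samples have repeatedly overtaken each other. Its proof is a sample compression argument in the sense of Littlestone and Warmuth~\cite{LW86}. This is what lets $k$ be independent of $T$.

\begin{lemma}\label{lem:sample}
With probability at least $0.9$ over the samples, every $t\in[s,T]$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $w(\{j:U_t(j)>1\})\le\beta$.
\item[(ii)] There are times $s\le u_1<v_1\le u_2<\dots\le u_{40}<v_{40}\le t$ and samples $b_1,\dots,b_{40}$ with $R_{u_r}(b_r)<-1$ and $R_{v_r}(b_r)=0$ for every $r$.
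\end{enumerate}
\end{lemma}
\begin{proof}
For nonempty $I\subseteq[k]$ with $|I|\le40$, let
\[
V_t(I)=\Bigl\{j:\ R_u(j)>1+\max_{i\in I}R_u(a_i)\text{ for some }u\in[s,t]\Bigr\}.
\]
This set grows with $t$. It depends only on $(a_i)_{i\in I}$, because the minimum in the definition of $R_u$ cancels. Condition on these samples and consider the first $t$, if any, with $w(V_t(I))>\beta$. The other samples all miss this set with probability at most $e^{-\beta(k-40)}$. There are at most $k^{40}$ choices of $I$. So with probability at least $0.9$, every set $V_t(I)$ that contains no sample has weight at most $\beta$. Assume this event and fix $t$.

Set $v_0=s$. Given $v_{r-1}\le t$, choose a sample that satisfies $R_u\ge-1$ for the longest run of consecutive times $u=v_{r-1},v_{r-1}+1,\dots$ within $[s,t]$. Let $v_r\le t+1$ be the first time after this run. The run is nonempty, so $v_r>v_{r-1}$. If $v_r\le t$, let $b_r$ be a sample with $R_{v_r}(b_r)=0$. By maximality of the run, $R_{u_r}(b_r)<-1$ for some $u_r\in[v_{r-1},v_r)$.

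If this process reaches $v_{40}\le t$, then (ii) holds. Otherwise the chosen samples form a set $I$ of size at most $40$ with $-1\le\max_{i\in I}R_u(a_i)\le0$ for all $u\in[s,t]$. Then $V_t(I)$ contains no sample, and it contains every $j$ with $U_t(j)>1$. Hence (i) holds.
\end{proof}

\begin{lemma}\label{lem:profit}
The probability that the epoch is complete but not profitable is at most $0.3$.
\end{lemma}
\begin{proof}
Fix samples for which the conclusion of Lemma~\ref{lem:sample} holds. We bound the conditional probability by $0.2$. Let $t$ be the first time with $\mu_t\ge4$, or $t=T$ if there is none. In both cases $\mu_t\le4e^\eta\le5$.

By~\eqref{eq:ticket}, the expected number of tickets with $\theta_z\le U_t(j)+1$ is at most $ne^{-4}\mu_t<0.1n$. By Lemma~\ref{lem:ticket}(a) and Markov's inequality, the epoch is complete by time $t$ with probability at most $0.1$. If $\mu_t<4$, then $t=T$ and we are done. So assume $\mu_t\ge4$. It remains to show that, outside an event of probability $0.1$, the epoch is profitable whenever $\sigma\ge t$.

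If (ii) holds at $t$, this is immediate, because (ii) supplies $40$ disjoint rises of height $1$. Suppose that (i) holds, and let $F=\{j:U_t(j)>41\}$. Then
\[
\sum_{j\in F}w(j)e^{U_t(j)}\ge4-e-\beta e^{41}\ge1.
\]
By~\eqref{eq:ticket}, given $\xi$, the probability that no ticket $z=(j,c)$ with $j\in F$ has $\theta_z<U_t(j)-41$ is at most $\exp(-ne^{-46-\xi})$. Splitting at $\xi=3$, such a ticket exists except with probability $e^{-3}+\exp(-e^2)<0.1$.

For this ticket there is $v\le t$ with $R_v(j)>\max(\theta_z,0)+41$. If $\sigma\ge t$, Lemma~\ref{lem:ticket}(b) shows that $z$ is admitted at some time $u<v$. Applied at $u$, it also gives $R_u(j)\le\max(\theta_z,0)+1$. The resulting member has a rise of height $40$ on $(u,v]$.
\end{proof}

\begin{lemma}\label{lem:regret}
The expected regret of the learner is $O(\eta L^\star+\log N/\eta)$.
\end{lemma}
\begin{proof}
Keep the $\nu_t$ and the noise of Layer 2 fixed as above. By~\eqref{eq:epoch} and Lemmas~\ref{lem:mass}, \ref{lem:cuts} and~\ref{lem:profit}, each epoch satisfies, conditionally on its history,
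\[
\E[\eta\,\cost-M]\le10-20\bigl(\Pr[\text{complete}]-0.3\bigr)=-4+20\Pr[\text{incomplete}].
\]
Let $H\le T$ be the number of epochs. Whether an epoch starts is determined by its history, and at most one epoch is incomplete. Summing over epochs gives
\[
\E\Bigl[\eta\sum\cost-\sum M+4H\Bigr]\le20.
\]
Over a phase $(s_0,s_1]$ the values of $M$ telescope to
\[
-\ln\Bigl(\frac1N\sum_je^{-\eta L_{s_0,s_1}(j)}\Bigr)\le\eta\min_jL_{s_0,s_1}(j)+\ln N.
\]
There are at most $1+H/K$ phases and $K\ge\ln N$, so $\sum M\le\eta L^\star+\ln N+H$. Consequently,
\begin{equation}\label{eq:total}
\E\Bigl[\sum\cost+H/\eta\Bigr]\le L^\star+(\ln N+20)/\eta.
\end{equation}

Given Layers 1 and 2, the segments and their pools are fixed, so Lemma~\ref{lem:few} applies to each segment. There are at most $n(Q+1)H$ segments, and $n(Q+1)\cdot2d/\lambda=1/\eta$. The learner's expected loss is therefore at most $1+20d\lambda=1+O(\eta)$ times the left side of~\eqref{eq:total}. The excluded values of the noise have probability at most $1/T$, so they add at most $1$.
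\end{proof}

Theorems~\ref{thm:pure} and~\ref{thm:approx} follow from Lemmas~\ref{lem:privacy} and~\ref{lem:regret} by tuning $\eta$ online. Appendix~\ref{sec:doubling} gives the details.

\section{Lower bound for oblivious adversaries}

We outline where the term $\log^2N/\eps$ comes from. The usual packing argument~\cite{HT10} shows that finding one rare expert takes $\Omega(\log N/\eps)$ rounds. We force the learner to find $m=\Theta(\log N)$ different rare experts.

Each expert receives a random key, which is a subset of $[m]$. In each of $m$ blocks of rounds, an expert suffers loss unless its key contains a fresh random test set. A block has about $m/(128\eps)$ rounds, too few for a private learner to adapt to the test set. The learner can thus do well only with experts whose keys are unusually large, and a key is that large with probability $e^{-\Omega(m)}$. We also eliminate half of the remaining experts after each block, so the learner needs $\Omega(m)$ distinct experts with large keys. Without data it would find them with probability $e^{-\Omega(m^2)}$. By group privacy, it needs $\Omega(m^2/\eps)$ rounds. The full proof of Theorem~\ref{thm:lower} is in Appendix~\ref{sec:lower}.

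\section{Discussion and future work}

Under pure DP, the optimal regret against an oblivious adversary is the non-private regret plus $\Theta(\log N\log(N+\eps T)/\eps)$, up to constant factors and the trivial cap $T$. The additive term is already necessary when some expert is perfect, and it does not grow with $L^\star$.

Two questions remain. First, we have no matching lower bound under approximate DP. Our argument applies group privacy to $\Theta(\log^2N/\eps)$ rounds, and we do not know whether the $\log^{3/2}N$ term in Theorem~\ref{thm:approx} is needed. Second, our universal constants are extremely large, so the improvement over earlier algorithms is asymptotic. It would be useful to attain the same rate with moderate constants.

\appendix

\section{Algorithm for unknown $L^\star$}\label{sec:doubling}

We use a private doubling trick, as in~\cite{AFKT23b,LY26}. We start from the largest learning rate that privacy allows. The regrets of successive runs then form a geometric series, and no factor $\log L^\star$ appears.

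Put $\Lambda=\ln N$ if $\delta=0$, and $\Lambda=\sqrt{\ln N\cdot\ln\min(1/\delta,N)}$ if $0<\delta\le1/2$. The case $\delta>0$ of the next lemma is Theorem~\ref{thm:approx}.

\begin{lemma}\label{lem:doubling}
There is an $(\eps,\delta)$-DP algorithm with expected regret $O(\sqrt{L^\star\log N}+(\kappa+\Lambda)\log N/\eps)$.
\end{lemma}
\begin{proof}
Let $\eta_0=c\eps/(\kappa+\Lambda)$ for a small universal constant $c$. By Lemma~\ref{lem:privacy}, the learner of Section~\ref{sec:alg} is $(\eps/2,\delta)$-DP for every $\eta\le\eta_0$. Put $\eta_r=2^{-r}\eta_0$ and $D_r=\ln N/\eta_r^2$. Run $r=0,1,\dots$, starting at time $s$, uses a fresh learner with rate $\eta_r$. It ends when $\AT(2D_r,D_0)$ fires on the queries $\min_jL_{s,t}(j)$.

Since restarting costs no privacy, the end times are $(16\kappa/D_0)$-DP, and $16\kappa/D_0\le\eps/2$ for small $c$. Given the end times, each loss is read by one learner. So the algorithm is $(\eps,\delta)$-DP.

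Inaccurate noise adds at most $1$ to the expected regret. Fix accurate noise, which determines the runs. The best expert of run $r$ loses at most $3D_r+1$ in that run. By Lemma~\ref{lem:regret}, the run has regret $O(\ln N/\eta_r)$. The total regret is thus $O(\ln N/\eta_{\bar r})$, where $\bar r$ is the last run. If $\bar r=0$, this is the second term of the claim. Otherwise run $\bar r-1$ ended with a firing, so $L^\star\ge D_{\bar r-1}$, and $\ln N/\eta_{\bar r}=2\sqrt{D_{\bar r-1}\ln N}\le2\sqrt{L^\star\ln N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
It remains to replace $T$ by $\eps T$ inside the logarithm. If $\eps T\le1$, any fixed expert has regret at most $1/\eps$. If $\eps^2T\ge1/4$, then $T\le4(\eps T)^2$ and Lemma~\ref{lem:doubling} suffices.

In the remaining case we use amplification by subsampling~\cite{KLNRS11}. Let $b=\lfloor1/(2\eps^2T)\rfloor\in[2,T/2]$. Split the rounds into $T'=\lceil T/b\rceil=O((\eps T)^2)$ blocks of length $b$, padding with zero losses. Run the algorithm of Lemma~\ref{lem:doubling} with $\delta=0$, horizon $T'$ and parameter $\eps'=b\eps/2\le1/4$. Play each of its outputs for a whole block, and then feed it the loss of a uniformly random round of that block.

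For privacy, fix the random choices outside the block in which the neighbors $S,S'$ differ. Under $S'$, the probability of an event is an average of $b$ numbers $P_1,\dots,P_b$, one for each choice in that block. Under $S$, one of them is replaced by a number at most $e^{\eps'}\min_iP_i$. The average grows by a factor of at most $1+(e^{\eps'}-1)/b\le e^\eps$.

The output for a block is independent of the round chosen in it. So the expected regret is at most $b$ times the expected regret of the inner algorithm, that is,
\[
O\left(b\sqrt{T'\log N}+b\log N\log(NT')/\eps'\right).
\]
Since $b\sqrt{T'}\le\sqrt{2bT}\le1/\eps$ and $b/\eps'=2/\eps$, this is $O(\log N\log(N+\eps T)/\eps)$.
\end{proof}

\section{Construction of the algorithm for few experts}\label{sec:few}

Against an oblivious adversary, the expected loss depends only on the marginal law of each prediction, a fact also exploited in~\cite{AS17}. We construct a private sequence of correlated bits whose marginals are exactly prescribed. The process is inspired by the scale invariance of stable regenerative sets~\cite{Ber99}, but its analysis is elementary.

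Fix $p\in(0,1)$ and define two probability densities on $(0,\infty)$:
\[
f_0(y)=\frac{p}{1+p}\min(y^{p-1},y^{-2}),\qquad f(y)=p\left(y^{p-1}-(y+1)^{p-1}\right).
\]
The \emph{coin process} has a state $y$, initially drawn from $f_0$, and receives positive numbers $g_1,g_2,\dots$. At step $t$, if $y>g_t$, it outputs $0$ and sets $y\gets y-g_t$. Otherwise it outputs $1$ and sets $y\gets g_tW$, with a fresh $W\sim f$.

\begin{lemma}\label{lem:coins}
For any fixed finite input, the coin process has the following properties.
\begin{enumerate}
\item[(a)] If $g_1+\dots+g_t\le1$, then output $t$ equals $1$ with probability exactly $g_t^p/(1+p)$.
\item[(b)] For any $r\ge0$ and $h\in\mathbb R$, multiplying all $g_t$ with $t>r$ by $e^h$ changes the probability of each output string by a factor of at most $e^{3|h|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $A_t=g_1+\dots+g_t$. We show by induction that after $t$ steps the state has density $py^{p-1}/(1+p)$ on $(0,1-A_t]$. This is true for $t=0$. Assume it for $t-1$. Since $g_t\le1-A_{t-1}$, output $t$ is $1$ with probability $g_t^p/(1+p)$. The new density at $y\le1-A_t$ is
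\[
\frac{p(y+g_t)^{p-1}}{1+p}+\frac{g_t^p}{1+p}\cdot\frac{f(y/g_t)}{g_t}=\frac{py^{p-1}}{1+p}.
\]

(b) Scaling $y$ by a factor in $[e^{-|h|},e^{|h|}]$ changes $f_0(y)$ and $f(y)$ by a factor of at most $e^{2|h|}$. For $f$, this follows from $f(y)=p(1-p)\int_0^1(y+v)^{p-2}\,dv$.

Consider a string with ones at $t_1<\dots<t_m$. Put $t_0=0$, $g_0=1$ and $t_{m+1}=\infty$. Its probability is a product of factors indexed by $i=0,\dots,m$. Let $\phi=f_0$ for $i=0$ and $\phi=f$ otherwise, and let $x=\sum_{t_i<u<t_{i+1}}g_u/g_{t_i}$. For $i<m$, the factor is
\[
l\int_0^1\phi(x+vl)\,dv,\qquad\text{where } l=g_{t_{i+1}}/g_{t_i}.
\]
For $i=m$, it is $x\int_1^\infty\phi(vx)\,dv$, or $1$ if $x=0$. The factors depend only on ratios of the $g_u$, so only the one with $t_i\le r<t_{i+1}$ can change. In that factor, $x$ and $l$ are each scaled by a number in $[e^{-|h|},e^{|h|}]$. It therefore changes by a factor of at most $e^{3|h|}$.
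\end{proof}

\begin{algorithm}[t]
\caption{Private prediction with two experts}\label{alg:two}
\DontPrintSemicolon
\KwInput{learning rate $\lambda$}
$p\gets1/(8\kappa)$, $(a,b)\gets(1,2)$, $X\gets0$\;
Start a coin process and an instance of $\AT(1/10,1/40)$\;
\For{each round $t$}{
  Feed $g_t=\exp((\lambda X-1/4)/p)$ to the coin process; play $b$ on output $1$ and $a$ on output $0$\;
  Observe $\ell_t$; set $X\gets X+\ell_t(a)-\ell_t(b)$; feed $\lambda X$ to $\AT$\;
  \If{it fires}{begin a new \emph{stage}: swap $a$ and $b$, set $X\gets0$, and restart both mechanisms\;}
}
\end{algorithm}

\begin{lemma}\label{lem:two}
For $0<\lambda\le1/90$, Algorithm~\ref{alg:two} is $O(\lambda\kappa)$-DP. On any sequence of at most $T$ rounds in which the better expert has loss $L$, its expected loss is at most $(1+10\lambda)L+2/\lambda$.
\end{lemma}
\begin{proof}
Since restarting costs no privacy, the stage boundaries are $O(\lambda\kappa)$-DP by Lemma~\ref{lem:at}. Given the boundaries, changing one loss affects one coin process. It multiplies all later inputs of that process by a common factor $e^h$, with $|h|\le2\lambda/p=16\lambda\kappa$. Lemma~\ref{lem:coins}(b) and basic composition give the privacy claim.

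For the loss, fix accurate noise for $\AT$, which determines the stages. Consider one stage. Let $x_t=\ell_t(a)-\ell_t(b)$, and let $X_{t-1}$ and $X_t=X_{t-1}+x_t$ be the values of $X$ before and after the update in round $t$. We always have $\lambda X_{t-1}\le1/8$, so $g_t\le e^{-\kappa}\le1/T$. By Lemma~\ref{lem:coins}(a), expert $b$ is played with probability
\[
\pi_t=ce^{\lambda X_{t-1}}\le e^{-1/8}<0.9,\qquad\text{where } c=\frac{e^{-1/4}}{1+p}\in[2/3,\,0.8].
\]
The expected loss in round $t$ is $\hat\ell_t=\ell_t(a)-\pi_tx_t$. Since $\pi_t\le9(1-\pi_t)$, we have $\pi_tx_t^2\le\pi_t(\ell_t(a)+\ell_t(b))\le9\hat\ell_t$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\frac c\lambda\left(e^{\lambda X_t}-e^{\lambda X_{t-1}}\right)\le\pi_tx_t+\lambda\pi_tx_t^2\le\ell_t(a)-(1-9\lambda)\hat\ell_t.
\]
Let $\bar X$ be the final value of $X$ in the stage. Summing over the stage gives
\begin{equation}\label{eq:stage}
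(1-9\lambda)\sum_t\hat\ell_t\le\sum_t\ell_t(a)-\frac c\lambda\left(e^{\lambda\bar X}-1\right).
\end{equation}

Let $i$ be the better expert over the whole sequence. Define the \emph{excess} of a stage as the right side of~\eqref{eq:stage} minus the loss of $i$ in that stage. A stage that ends with a firing has $3/40\le\lambda\bar X\le1/8+\lambda\le6/40$. If $i=a$, its excess is at most $-c\bar X\le-1/(20\lambda)$. If $i=b$, its excess is at most $(1-c)\bar X\le1/(20\lambda)$. The two cases alternate, so these stages have total excess at most $1/(20\lambda)$. A last stage without a firing has excess at most $1/(8\lambda)+c/\lambda$.

Altogether, $(1-9\lambda)\sum_t\hat\ell_t\le L+1/\lambda$, where the sum is now over all rounds. We have $1/(1-9\lambda)\le1+10\lambda$, and inaccurate noise adds at most $1$. So the expected loss is at most $(1+10\lambda)L+1/\lambda+11\le(1+10\lambda)L+2/\lambda$.
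\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Repeat experts if necessary, so that there are exactly $d$. Let $\mathcal A_1$ always play expert $1$. For $r=2,\dots,d$, let $\mathcal A_r$ use an independent copy of Algorithm~\ref{alg:two} to choose between the prediction of $\mathcal A_{r-1}$ and expert $r$. We play $\mathcal A_d$.

Given the outputs of $\mathcal A_{r-1}$, the copy in $\mathcal A_r$ faces a fixed loss sequence, and neighbors remain neighbors. Basic composition gives the privacy claim. Let $\hat L_r$ be the expected loss of $\mathcal A_r$, and let $L(r)$ be the loss of expert $r$. By Lemma~\ref{lem:two},
\[
\hat L_r\le(1+10\lambda)\min\{\hat L_{r-1},L(r)\}+2/\lambda.
\]
Hence $\hat L_d\le(1+10\lambda)^d(L+2d/\lambda)\le(1+20d\lambda)(L+2d/\lambda)$.
\end{proof}

\section{Lower bound for oblivious adversaries}\label{sec:lower}

Call a sequence \emph{realizable} if $L^\star=0$. We first prove the new part of Theorem~\ref{thm:lower}.

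\begin{lemma}\label{lem:logsq}
There is a constant $N_0$ such that, for $N\ge N_0$ and $T\ge\log_2N$, every $\eps$-DP algorithm has expected loss $\Omega(\min(T,\log^2N/\eps))$ on some realizable sequence.
\end{lemma}
\begin{proof}
Let $m=\lfloor(\log_2N-3)/2\rfloor$ and $b=\min(\lfloor m/(128\eps)\rfloor,\lfloor T/m\rfloor)$. For large $N_0$ we have $b\ge1$. Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in $\eps$ and $T$.

Give each expert a fixed \emph{address} in $\{0,1\}^{m+1}$, using each address at least $2^{m+2}$ times. Draw the following independently and uniformly: a \emph{key} $H_j\subseteq[m]$ for each expert $j$, test sets $J_1,\dots,J_m\subseteq[m]$, and a string $y\in\{0,1\}^{m+1}$. The sequence consists of $m$ blocks of $b$ rounds, followed by zero losses. Expert $j$ \emph{passes} block $r$ if $J_r\subseteq H_j$ and its address agrees with $y$ in the first $r$ bits. In each round of the block, its loss is $0$ if it passes and $1$ otherwise.

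An expert with address $y$ and key $[m]$ passes every block. So the sequence is realizable with probability at least $1-(1-2^{-m})^{2^{m+2}}\ge1-e^{-4}$.

Fix a position in $[b]$, and let $j_r$ be the expert played at that position of block $r$. Call $j$ \emph{heavy} if $|H_j|\ge3m/4$. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. We apply group privacy twice, each time for fixed values of the keys, the test sets and $y$, and then average over those values.

First, if block $r$ is replaced by zero losses, then $J_r$ is independent of $j_r$ and the keys. Therefore, on the true input,
\begin{equation}\label{eq:light}
\Pr[j_r\text{ passes block }r\text{ and is not heavy}]\le e^{\eps b}\,2^{-m/4}=o(1).
\end{equation}
Second, if all blocks are replaced by zero losses, then $j_1,\dots,j_m$ are independent of the keys. Since $\eps bm\le m^2/128$, on the true input,
\begin{equation}\label{eq:heavy}
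\Pr[\{j_1,\dots,j_m\}\text{ contains at least }m/8\text{ distinct heavy experts}]\le e^{\eps bm}\,2^me^{-m^2/64}=o(1).
\end{equation}

Let $I$ be the set of $r$ such that $j_r$ passes block $r$ and its address differs from $y$ in bit $r+1$. The first $r$ blocks do not depend on that bit of $y$, so $\E|I|=\frac12\sum_r\Pr[j_r\text{ passes block }r]$. The experts $j_r$ with $r\in I$ are distinct, because their addresses first differ from $y$ at distinct positions. Hence~\eqref{eq:light} and~\eqref{eq:heavy} give $\E|I|\le m/8+o(m)$. For large $m$, it follows that $\sum_r\Pr[j_r\text{ passes block }r]\le m/3$.

Summing over the $b$ positions, the expected loss is at least $2bm/3$. Sequences that are not realizable contribute at most $e^{-4}bm$. So some realizable sequence has expected loss at least $bm/2$.
\end{proof}

The next lemma is a version of the lower bound of Li, Wang and Ye~\cite{LWY24}. We need it for all $\eps$ and $T$, so we include a proof. It uses their greedy construction of the inputs, with a martingale estimate in place of their binary search.

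\begin{lemma}\label{lem:logT}
Let $m=\min(T,\lfloor\log_2N\rfloor)$. Every $\eps$-DP algorithm has expected loss $\Omega\left(\frac m\eps\ln(1+\eps T/m)\right)$ on some realizable sequence.
\end{lemma}
\begin{proof}
We first treat two experts and any horizon $T\ge1$. Let $\rho$ be the largest expected loss on a realizable sequence with losses in $\{0,1\}$. We claim that $\rho=\Omega(\ln(1+\eps T)/\eps)$.

On the all-zero input, some expert is played in at least half of the first $\min(T,\lfloor1/\eps\rfloor)$ rounds, in expectation. Give that expert loss $1$ in those rounds. Group privacy yields $\rho=\Omega(\min(T,1/\eps))$. This proves the claim when $\eps T$ is bounded, so assume that $\eps T$ exceeds a large constant.

Without loss of generality, there are $2^h\ge T/4$ rounds in each of which expert $1$ is played with probability at least $1/2$ on the all-zero input. Number them $1,\dots,2^h$ and give zero losses in all other rounds. Let $z_t$ indicate that expert $1$ is played in round $t$. For $u\in[2^h]$, construct an input $S_u$ as follows. For $t=u,u+1,\dots$ in turn, set $\ell_t(1)=1$ if $\E z_t\ge1/4$ under the losses chosen so far. All other losses are zero. Then $S_u$ is realizable, so it has at most $4\rho$ nonzero rounds. Under $S_u$, we have $\E z_t\ge1/2$ for $t<u$, and $\E z_t<1/4$ for all but at most $4\rho$ of the rounds $t\ge u$.

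For a dyadic interval $I\subseteq[2^h]$ of length at least $2$, let $2\Delta_I$ be the average of $z$ on its left half minus the average on its right half. Put $\Phi=\sum_{I\ni u}\Delta_I^2$. Fix $z$ and let $u$ be uniform. The averages $A_0,A_1,\dots$ of $z$ over the successively smaller dyadic intervals containing $u$ form a martingale in $[0,1]$ with increments $\pm\Delta_I$. Given the current interval $I$,
\[
\E[2-A_{i+1}^2]=2-A_i^2-\Delta_I^2\le(2-A_i^2)e^{-\Delta_I^2/2}.
\]
Iterating gives $\E_ue^{\Phi/2}\le2$ for every $z$. Now draw $u$ uniformly and generate $z$ by running the algorithm on $S_u$. Group privacy, relative to the all-zero input, gives $\E e^{\Phi/2}\le2e^{4\eps\rho}$. By Jensen's inequality, $\E\Phi\le8\eps\rho+2\ln2$.

On the other hand, consider a level whose intervals have length $2l$, with $l\ge\max(8,128\rho)$. With probability $1/8$, the point $u$ is among the $l/4$ central rounds of its interval $I$. In that case the expected average of $z$ is at least $7/16$ on the left half, and at most $1/8+1/4+4\rho/l\le13/32$ on the right half. Thus $\E[\Delta_I\mid u]\ge1/64$, and the level contributes at least $2^{-15}$ to $\E\Phi$. There are at least $\log_2(T/(1+\rho))-O(1)$ such levels. It follows that $\eps T\le(\eps+\eps\rho)e^{O(1+\eps\rho)}\le e^{O(1+\eps\rho)}$, which proves the claim.

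For general $N$, label the experts with strings in $\{0,1\}^m$, using every string. Use $m$ stages of $\lfloor T/m\rfloor$ rounds, where the losses in stage $r$ depend only on bit $r$ of the label. Once the earlier stages are fixed, bit $r$ of the outputs in stage $r$ defines an $\eps$-DP algorithm for two experts. Choose the stages in order, applying the claim to each. Some label has zero loss in all stages, and the expected losses add up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $T<\log_2N$, Lemma~\ref{lem:logT} gives $\Omega(T)$. So assume $T\ge\log_2N$, and let $m=\lfloor\log_2N\rfloor$.

We first obtain $\Omega(\min(T,\log N\log(N+\eps T)/\eps))$ on a realizable sequence. If $\eps T\ge N$, then $\ln(1+\eps T/m)=\Omega(\log(N+\eps T))$, and Lemma~\ref{lem:logT} applies. If $\eps T<N$, the required bound is $\Omega(\min(T,\log^2N/\eps))$. This follows from Lemma~\ref{lem:logsq} when $N\ge N_0$, and from Lemma~\ref{lem:logT} when $N<N_0$.

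If $L<m$, then $\sqrt{L\log N}=O(\log N/\eps)$ and we are done. Otherwise we use the classical non-private argument~\cite{CB97}. Take $m$ stages as above, each of $\lfloor L/m\rfloor$ rounds, followed by zero losses. In each round of stage $r$, assign independent fair $\{0,1\}$ losses to the two values of bit $r$. Then $L^\star\le L$ always. Every learner has expected loss $1/2$ per round, while the better value of each bit gains $\Omega(\sqrt{L/m})$ over this in expectation. So some sequence has expected regret $\Omega(\sqrt{Lm})$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\end{document}
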